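# Constant Average Rank under the Do No Harm Principle in Random Assignment Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Israeli medical internship lottery was redesigned, the students demanded that nobody be worse off than under Random Serial Dictatorship (RSD). We ask how much can be gained under the strongest ex-ante form of this demand: at every preference profile, each student's lottery must weakly stochastically dominate her RSD lottery. With $n$ students, $n$ single-seat hospitals and independent uniform rankings, RSD has average rank about $\ln n$. The best assignment, which ignores the demand, has bounded average rank.

We show that bounded expected average rank is attainable while harming nobody. It suffices to run RSD twice and let the students trade across the two outcomes. More generally, any number of runs above $\kappa$ suffices if capacities are bounded and the popularity weights generating the rankings differ by a factor of at most $\kappa$. With $\Theta(\log n)$ runs, the worst rank also falls to $O(\log n)$ with high probability. In the uniform single-seat market, no trade among $o(\log n)$ runs achieves this. For uniform rankings and equal bounded capacities, a two-run variant has bounded expected average rank and is ordinally Bayesian incentive compatible. All these mechanisms run in polynomial time.

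## 1 Introduction

Israeli medical graduates are assigned to their internship hospitals by a lottery. Until 2014 this was RSD: the students are ordered at random, and each takes her favorite hospital with a free seat. Bronfman [6] describes its replacement, which simulates RSD and then improves the resulting probabilities by a linear program. The program is constrained by the *Do No Harm* principle, under which no student may lose relative to RSD. In [6], loss is measured by one utility function fitted to surveys, and the gain is measured on data.

This leaves a basic question. If a designer must honor everything that RSD gives to every student, how much of the inefficiency of RSD can she remove? We study this question in random markets, without assuming any utility function. We consider

1. the average rank,
2. the rank of the worst-placed student, and
3. the incentive to report truthfully.

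### 1.1 Background on ranks in random markets

Suppose $n$ students rank $n$ single-seat hospitals independently and uniformly. Under RSD the expected average rank is $\ln n+O(1)$, and the last student has expected rank $(n+1)/2$ [13]. The assignment of minimum total rank has bounded expected average rank [15, 17]. However, it deliberately moves some students down their lists to make room for others.

It is not clear that Do No Harm leaves room to close this gap. Every outcome of RSD is Pareto efficient, so nothing can be gained after the draw. With a fixed set of hospitals and growing capacities, the gains available before the draw vanish as well [7]. We show that with many hospitals of bounded size, the gap can be closed up to a constant.

## 2 The pooled lottery

Consider the following profile from [6]. Students 1 and 2 rank four single-seat hospitals as $A,B,C,D$, and students 3 and 4 rank them as $A,B,D,C$. We run serial dictatorship in two orders.

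| | Student 1 | Student 2 | Student 3 | Student 4 |
|---|---|---|---|---|
| Order 1, 2, 3, 4 | $A$ | $B$ | $D$ | $C$ |
| Order 4, 3, 2, 1 | $D$ | $C$ | $B$ | $A$ |

Neither row can be improved on its own. Across the rows, student 1 can give her $D$ to student 4 in return for $C$, and both gain. The new holdings split into two valid assignments, $(A,C,B,D)$ and $(C,B,D,A)$, and a coin chooses between them.

### 2.1 Description of the lottery

There are $m\ge2$ hospitals, hospital $h$ has $q_h$ seats, and there are $n=\sum_h q_h$ students. Every student ranks all hospitals strictly. We write $\operatorname{rk}_i(h)$ for the position of $h$ in the ranking of student $i$, and $\operatorname{rk}_i(T)=\min_{h\in T}\operatorname{rk}_i(h)$.

A mechanism *does no harm* if, for every profile, student and $k$, the student receives one of her top $k$ hospitals with probability at least that under RSD. She is then weakly better off for every utility function consistent with her ranking.

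The *pooled lottery with $r$ trials* has three steps.

1. Run RSD $r$ times independently. If student $i$ receives $\mu_w(i)$ in trial $w$, give her a *ticket* $(i,w)$. This ticket *accepts* the hospitals that she ranks at least as high as $\mu_w(i)$.
2. A *trade* sends each ticket to a hospital that it accepts, with exactly $rq_h$ tickets sent to each $h$. Find a trade of minimum total rank.
3. Let $M_{i,h}$ be the fraction of the tickets of $i$ sent to $h$. Draw an assignment with marginals $M$, using the Birkhoff–von Neumann theorem.

In the version with a *cap*, step 2 considers only trades in which no rank exceeds the cap. If there is no such trade, the cap is ignored.

**Proposition 1.** *With or without a cap, the pooled lottery does no harm and runs in time polynomial in $n$ and $r$.*

*Proof.* Step 2 is a transportation problem, and the trial outcomes themselves form a trade. The matrix $M$ has row sums $1$ and column sums $q_h$, so it can be decomposed in polynomial time. The mass that $M$ puts on the top $k$ hospitals of $i$ is at least the fraction of trials in which she received one of them. The expectation of this fraction is her RSD probability. ∎

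The guarantee is exact for every $r$, although the RSD probabilities are #P-hard to compute [3].

## 3 Do No Harm in random markets

### 3.1 Our results

We study markets with capacities at most $Q$ and independent rankings, generated by popularity weights that differ by a factor of at most $\kappa$. Uniform rankings have $\kappa=1$. Constants depend only on $\kappa$ and $Q$.

1. With $r>\kappa$ trials, the expected average rank is $O(1)$ (Theorem 3). With one trial it is $\Omega(\log n)$.
2. With $\Theta(\log n)$ trials and a cap, the average remains $O(1)$ and the worst rank is $O(\log n)$ with high probability (Theorem 9). In the uniform single-seat market, neither logarithm can be reduced for any trade (Theorem 8).
3. For uniform rankings and equal capacities, a two-trial variant does no harm, has expected average rank $O(1)$, and is ordinally Bayesian incentive compatible (Theorem 10).

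The following heuristic explains why a second trial matters in the uniform single-seat market. One trial inspects about $n\ln k$ entries among the top $k$ places of the lists. A given hospital escapes these entries with probability about $1/k$, and must then go to someone who ranks it below $k$. Summing over $k$ gives $\ln n$. In a second trial different students come late, so the number of inspected entries doubles. The probability becomes about $1/k^2$, which is summable. The proof must also show that the resulting trades can all be made at once.

### 3.2 Related work

Bogomolnaia and Moulin [5] showed that RSD can be stochastically dominated. Abdulkadiroğlu and Sönmez [1] studied this through exchanges among several assignments, which is the operation in our step 2. Manea [14] proved that the share of profiles at which RSD is undominated vanishes as the number of objects grows. That result concerns the existence of an improvement and leaves its size open.

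The pooled lottery is the program of [6] with ordinal constraints and a rank objective, as in Featherstone [10]. Aziz et al. [2] compute related improvements in school choice.

Bounded average rank without the Do No Harm constraint is due to Parviainen [17] and Nikzad [15]. Nikzad also gives a Bayesian incentive compatible implementation. Ortega and Klein [16] compare average and worst ranks across mechanisms. To our knowledge, no mechanism that dominates RSD was previously known to have average rank $o(\log n)$.

Csáji and Pejó [8] improve RSD by comparing an order with a second one, which may be a reversal. Their mechanisms are strategy-proof, require more students than seats, and lower the expected average rank by at most $1/12$ under uniform rankings. In balanced markets, no strategy-proof and boundedly invariant mechanism improves on RSD [4]. Our incentive guarantee is Bayesian only.

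We borrow several techniques. Generating rankings by sampling with repetition goes back to Wilson [19], and weighted sampling is used by Immorlica and Mahdian [11]. Duality was used for random assignment by Karp [12], and expansion by Talagrand [18]. The reduction of Bayesian incentive compatibility to a monotone rank distribution follows Dasgupta and Mishra [9].

### 3.3 Model and notation

In a *$(\kappa,Q)$-market*, $1\le q_h\le Q$ for all $h$. Each student $i$ has a probability distribution $\pi_i$ on the hospitals, and there is a number $p$ with
$$p\le \pi_i(h)\le \kappa p\qquad\text{for all } i,h.$$
Hence $1/(\kappa m)\le p\le 1/m$ and $m\le n\le Qm$.

Student $i$ has independent *entries* $X_{i,1},X_{i,2},\dots$ with law $\pi_i$, independent of those of other students. She ranks the hospitals in order of first appearance. The market is *uniform* if $\kappa=1$. Probabilities are over both the rankings and the mechanism. Since ranks are at most $m$, we may assume that $m$ is large.

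A hospital is *open* if it has a free seat. Let $O_{i,w}$ be the set of open hospitals at the turn of $i$ in trial $w$. This set does not depend on her own entries. Let $D_{i,w}$ be the index of her first entry in $O_{i,w}$. That entry is $\mu_w(i)$, and its rank is at most $D_{i,w}$.

If $j$ seats are free at her turn, then between $j/Q$ and $j$ hospitals are open. Given the order and the entries of her predecessors,
$$D_{i,w}\text{ is geometric with success probability in }[\,pj/Q,\ \kappa pj\,].\tag{1}$$

A ticket $(i,w)$ *$k$-reaches* a set $T$ if $X_{i,d}\in T$ for some $d\le\min(k,D_{i,w})$. It then accepts a hospital in $T$ of rank at most $k$.

We carry out the trials in turn and *expose* an entry the first time it is needed. The orders and earlier exposures determine which entry comes next, so an exposed entry of $i$ has law $\pi_i$ given the past. The number of exposed entries of index at most $k$ is
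$$S_k=\sum_i\min\big(k,\max_w D_{i,w}\big).$$

We use one inequality repeatedly. Suppose experiments are performed in sequence, the past determines whether another takes place, and each succeeds with conditional probability at least $\alpha$. Let $N$ count the experiments and $Z$ the successes. For $0<\theta<1$, the running value of $\theta^Ze^{(1-\theta)\alpha N}$ is a nonnegative supermartingale. Therefore
$$\Pr(N\ge s,\ Z\le z)\le\theta^{-z}e^{-(1-\theta)\alpha s}.\tag{2}$$

### 3.4 The average rank

#### 3.4.1 Lower bound for one trial

The following is the classical bound [13], in our setting.

**Proposition 2.** *The pooled lottery with one trial is RSD. In a $(\kappa,Q)$-market its expected average rank is at least $(\ln n)/(8\kappa Q)$.*

*Proof.* Serial dictatorship is Pareto efficient, so its outcome is the only trade. Suppose $j$ seats are free at a student's turn. Each of the first $m/2$ places in her ranking holds an open hospital with conditional probability at most $2\kappa j/m$. Her rank therefore exceeds $m/(4\kappa j)$ with probability at least $1/2$. Sum over $j$ and divide by $n$. ∎

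#### 3.4.2 Upper bound

**Theorem 3.** *There is a constant $C=C(\kappa,Q)$ such that, in every $(\kappa,Q)$-market and for every $r>\kappa$, the pooled lottery has expected average rank at most $C$. In particular, two trials suffice in uniform markets.*

The first lemma is deterministic. It turns expansion of small sets of hospitals into a bound on total rank.

**Lemma 4.** *Give each of the $rn$ tickets a set of permitted hospitals, and call the ticket regular if this set is a top segment of its owner's ranking. Let $\nu$ minimize total rank among the maps that send each ticket to a permitted hospital and $rq_h$ tickets to each $h$.*

*Let $2^b\le m$. Suppose that for every $0\le j<b$ and every set $T$ of $2^j$ hospitals, at least $2^{j+1}rQ$ tickets have a permitted hospital in $T$ of rank at most $k_j$. Then, for some set $T^*$ of $2^b$ hospitals, the regular tickets have total rank at most*
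$$r\sum_i\operatorname{rk}_i(T^*)+rQ\sum_{j<b}2^{j+1}k_j.$$

*Proof.* By duality for the transportation problem, there are prices $y_h$ such that each ticket is sent to a permitted hospital minimizing rank plus price. Sort the prices as $z_1\le\dots\le z_m$.

Apply the hypothesis to the $2^j$ cheapest hospitals. Each ticket that it supplies has an option with rank plus price at most $k_j+z_{2^j}$. It is therefore sent to a hospital of price at most $k_j+z_{2^j}$. A hospital holds at most $rQ$ tickets, so there are at least $2^{j+1}$ such hospitals. Thus
$$z_{2^{j+1}}\le z_{2^j}+k_j.$$

Put $z=z_{2^b}$, and let $T^*$ consist of the $2^b$ cheapest hospitals. For $2^j\le l<2^{j+1}$ and $j<b$ we have $z-z_l\le k_j+\dots+k_{b-1}$. Hence
$$\sum_h(z-y_h)^+\le\sum_{j<b}2^{j+1}k_j.$$

Let $e$ be a regular ticket of student $i$, and let $h^*$ be her favorite hospital in $T^*$. We claim that
$$\operatorname{rk}_i(\nu(e))\le\operatorname{rk}_i(T^*)+(z-y_{\nu(e)})^+.$$
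If $h^*$ is permitted, this follows by comparing rank plus price. Otherwise every permitted hospital is ranked above $h^*$, and the claim is immediate. Summing over regular tickets proves the lemma. ∎

The next lemma shows that the numbers of entries inspected by different trials nearly add up.

**Lemma 5.** *Let $0<\eta\le1/2$ and $r\ge\kappa$, and let $k$ be an integer with $6r/\eta^2\le k\le m$. Except with probability $r\exp(-\eta^2m/(8\kappa k))$,*
$$pS_k\ge(1-\eta)^3\,\frac r\kappa\,\ln\frac{\eta^2k}{2r}.$$

*Proof.* Number the turns of each trial from the end, so that $j$ seats are free at turn $j$. Put $L=\lfloor\eta m/r\rfloor$. Call a turn $j\le L$ *private* if its student had none of the last $L$ turns in an earlier trial. Private turns belong to distinct students. So $S_k$ is at least the sum of $\min(k,D_{i,w})$ over all private turns.

Fix a trial and the orders of the earlier trials, and reveal its order from the end. Each of its last $L$ turns fails to be private with conditional probability at most $(r-1)L/(n-L)\le\eta$. Now condition on the orders and apply (1) along this trial. Its contribution stochastically dominates
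$$\sum_{j\le L}\xi_j\min(k,G_j),$$
where all variables are independent, $\xi_j$ is Bernoulli with mean $1-\eta$, and $G_j$ is geometric with success probability $\kappa pj\le1$.

For $j\ge m/(\eta k)$ we have $(1-\kappa pj)^k\le e^{-1/\eta}\le\eta$. Hence $\mathbb E\min(k,G_j)\ge(1-\eta)/(\kappa pj)$ for these $j$. Since $\lceil m/(\eta k)\rceil\le2m/(\eta k)$ and $L+1\ge\eta m/r$, the sum has mean at least
$$\lambda=\frac{(1-\eta)^2}{\kappa p}\ln\frac{\eta^2k}{2r}\ge\frac m{4\kappa}.$$
Its terms lie in $[0,k]$. By Chernoff's inequality, it is below $(1-\eta)\lambda$ with probability at most $\exp(-\eta^2\lambda/(2k))$. A union bound over the trials finishes the proof. ∎

**Lemma 6.** *For a fixed set $T$ of $t$ hospitals and $0<\theta<1$,*
$$\Pr(S_k\ge s\text{ and at most }z\text{ tickets }k\text{-reach }T)\le\theta^{-z}e^{-(1-\theta)pt(s-kz)}.$$

*Proof.* Treat an exposure as an experiment if its index is at most $k$ and no earlier experiment of the same student succeeded. It succeeds if the entry lies in $T$, which has conditional probability at least $pt$. Each success gives a different ticket that $k$-reaches $T$. Each success also excludes at most $k$ of the exposures counted by $S_k$, so $N\ge S_k-kZ$. Apply (2). ∎

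From now on, let $r_0=\lfloor\kappa\rfloor+1$.

**Lemma 7.** *There are constants $\gamma,\tau\in(0,1)$ and $c>0$ such that the following holds with probability $1-O(m^{-c})$ when $r=r_0$. For every $1\le t\le\tau m$, every set of $t$ hospitals is $k(t)$-reached by at least $2r_0Qt$ tickets, where*
$$k(t)=\lceil(m/t)^\gamma\rceil.$$

*Proof.* Since $r_0>\kappa$, we can choose $\eta\in(0,1/2]$ and $c>0$ with $(1-\eta)^5r_0/\kappa=1+4c$. Put $\gamma=1-\eta$.

If $\tau$ is small enough, Lemma 5 applies to every $k(t)$. Since $k(t)\le2m^\gamma$, its conclusion holds for all of them except with probability $mr_0\exp(-\Omega(m^\eta))$.

Fix $t$, and write $x=m/t$ and $k=k(t)$. Apply Lemma 6 with $\theta=\eta$, with $z=2r_0Qt$, and with $s$ equal to the lower bound on $S_k$ from Lemma 5. Since $x^\gamma\le k\le2x$,
$$(1-\eta)ps\ge(1+4c)\ln x-O(1),\qquad pkz\le4r_0Q,\qquad \theta^{-z}=e^{O(t)}.$$
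The bound in Lemma 6 is thus at most $(C_1x^{-1-4c})^t$, where $C_1$ does not depend on $\tau$.

There are at most $(ex)^t$ sets of size $t$. Choose $\tau$ small enough that $eC_1\le\tau^{-2c}$. The remaining failure probability is then at most
$$\sum_{1\le t\le\tau m}(t/m)^{2ct}\le\sum_{1\le t\le\sqrt m}m^{-ct}+\sum_{t>\sqrt m}\tau^{2ct}=O(m^{-c}).\qquad∎$$

*Proof of Theorem 3.* First let $r=r_0$. Put $\rho=\tau/(2\kappa)$, and let $2^b$ be the largest power of two not exceeding $\tau m$.

Fix a set $T$ of $2^b$ hospitals. Each entry lies in $T$ with probability at least $\rho$. Read each student's entries until one lies in $T$. By (2) with $\theta=1/2$, this takes at least $6n/\rho$ readings with probability at most $2^ne^{-3n}$. There are at most $2^n$ sets. So with probability at least $1-e^{-n}$,
$$\sum_i\operatorname{rk}_i(T)\le6n/\rho\qquad\text{for every }T\text{ of size }2^b.\tag{3}$$

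Suppose (3) and the conclusion of Lemma 7 hold. Apply Lemma 4, permitting the accepted hospitals and taking $k_j=k(2^j)$. All tickets are regular, and
$$\sum_{j<b}2^{j+1}k(2^j)\le4m\sum_{j<b}(2^j/m)^{1-\gamma}=O(m).$$
The optimal trade therefore has total rank $O(rn)$, and the average rank is $O(1)$.

It remains to bound the contribution of the exceptional event. The average rank of any trade is at most $Y=\frac1{rn}\sum_{i,w}D_{i,w}$. By (1) and the triangle inequality,
$$\big(\mathbb EY^2\big)^{1/2}\le\frac1n\sum_{j=1}^n\frac{\sqrt2\,Q}{pj}=O(\log n).\tag{4}$$
By the Cauchy–Schwarz inequality, an event of probability $O(m^{-c})$ contributes $o(1)$ to the expectation.

Now let $r>r_0$. Find an optimal trade for each set of $r_0$ trials, and give each ticket the average of its assignments over the sets containing its trial. Hospital $h$ receives total mass $r_0q_h\binom r{r_0}/\binom{r-1}{r_0-1}=rq_h$. This is a fractional trade whose expected average rank is that of the lottery with $r_0$ trials. The transportation polytope is integral, so the optimal trade is at least as good. ∎

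### 3.5 The worst rank

#### 3.5.1 Lower bound

**Theorem 8.** *Consider uniform markets with single-seat hospitals. Suppose either that $k=o(\log n)$ and $r$ is arbitrary, or that $k=O(\log n)$ and $r=o(\log n)$. With probability $1-o(1)$, every assignment drawn from any trade gives some student a rank greater than $k$.*

*Proof.* In one trial, a student has rank at least $d$ with probability
$$\frac1n\sum_{j=1}^n\binom{n-j}{d-1}\Big/\binom n{d-1}=\frac{n-d+1}{nd}\le\frac1d.$$
Let $R_i$ be her worst rank over the trials. Then
$$\mathbb E\min(k,R_i)\le\sigma:=\sum_{d\le k}\min(1,r/d).$$
We have $\sigma\le k$, and $\sigma\le r(1+\ln(k/r))$ when $r\le k$. Under either hypothesis, $\sigma=o(\log n)$.

Select the exposures made while the student concerned has shown fewer than $k$ distinct hospitals. These reveal exactly her top $\min(k,R_i)$ hospitals. Each shows her a new hospital with probability at least $1/2$, so the expected number of selected exposures is at most $2n\sigma$. By Markov's inequality, there are at most $\frac12n\ln n$ of them with probability $1-o(1)$.

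Selection depends only on the past. The selected entries are therefore an initial part of a sequence of independent uniform samples. By the coupon collector bound, they miss some hospital with probability $1-o(1)$. Every ticket accepting this hospital ranks it below $k$, and its seat must be filled. ∎

#### 3.5.2 Upper bound

**Theorem 9.** *For every $\kappa$ and $Q$ there is an integer $\Lambda$ with the following property. In every $(\kappa,Q)$-market, the pooled lottery with $r=r_0\lceil\ln m\rceil$ trials and cap $2\Lambda r$ has expected average rank $O(1)$. With probability $1-O(m^{-c/2})$, where $c>0$ is the constant of Lemma 7, every student receives rank at most $2\Lambda r=O(\log n)$.*

*Proof.* Put $K=\Lambda r$, where $\Lambda$ will be large. Keep $\tau$, $k(t)$ and $\rho=\tau/(2\kappa)$ from above. They do not depend on $\Lambda$. We use the first $K$ entries of each student to obtain expansion, and the next $K$ to repair bad placements.

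**Expansion.** Let $\mathcal E$ be the event that every set of $t$ hospitals, $1\le t\le\tau m$, is $\min(k(t),K)$-reached by at least $2rQt$ tickets.

For sizes with $k(t)\le K$, split the trials into groups of $r_0$ and apply Lemma 7 to each group. The failure probability is $O(m^{-c}\log m)$.

The other sizes satisfy $t<m/K$. Apply Lemmas 5 and 6 to all $r$ trials, with $\eta=\theta=1/2$, $k=K$ and $z=2rQt$. Lemma 5 fails with probability $\exp(-\Omega(m/\log m))$. Since $pKz\le2rQ$, the bound in Lemma 6 is at most
$$\exp\left(-rt\left[\frac{\ln(\Lambda/8)}{16\kappa}-3Q\right]\right)\le m^{-2t}$$
for large $\Lambda$. There are at most $m^t$ sets of size $t$. Altogether, $\Pr(\mathcal E)=1-O(m^{-c/2})$.

**The remaining randomness.** Let $O_i$ be the union of the sets $O_{i,w}$ over the trials with $D_{i,w}>K$. The first $K$ entries of $i$ all avoid $O_i$. Given the orders and the other students' entries, there are at most $2^r$ possibilities for this union. Hence the event $\mathcal E'$ that $|O_i|\le\tau m/2$ for all $i$ fails with probability at most $n2^re^{-\rho K}$. This is $O(1/m)$ for large $\Lambda$.

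Condition on the orders, the trial outcomes, the indices $D_{i,w}$, and the first $K$ entries of every student. These determine $\mathcal E$ and $\mathcal E'$, and we assume that both hold.

The orders and outcomes determine the sets $O_{i,w}$. Apart from fixing the first $K$ entries, the conditioning says exactly that, for all $i$ and $w$,
$$X_{i,D_{i,w}}=\mu_w(i)\qquad\text{and}\qquad X_{i,d}\notin O_{i,w}\ \text{ for }d<D_{i,w}.$$
Each constraint concerns a single entry, so the entries remain independent.

Call $X_{i,d}$ *spare* if $K<d\le2K$ and $d$ is none of the indices $D_{i,w}$. Each student has at least $K-r$ spare entries. The law of a spare entry is $\pi_i$ conditioned on avoiding a subset of $O_i$. It therefore lies in any given set of more than $\tau m$ hospitals with probability at least $p\tau m/2\ge\rho$.

**Repair.** Start with the trade given by the trial outcomes. Suppose a ticket $e=(i,w)$ is currently at a hospital $h_0$ of rank greater than $2K$. Then $D_{i,w}>2K$, so $e$ accepts every spare entry of $i$.

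Draw an arc $h\to h'$ if some ticket currently at $h$ $K$-reaches $\{h'\}$. Let $T$ consist of $h_0$ and all hospitals with a directed path to $h_0$. Every ticket that $K$-reaches $T$ is currently in $T$, so there are at most $rQ|T|$ such tickets. By $\mathcal E$, we must have $|T|>\tau m$.

Reveal unused spare entries of $i$ until one lies in $T$, and move $e$ to that hospital. Then follow a simple path from it to $h_0$, moving one ticket along each arc. The result is a trade, and every moved ticket now has rank at most $2K$. Repeat while some rank exceeds $2K$.

No ticket is repaired twice, so each student needs at most $r$ successes. Each revealed entry succeeds with conditional probability at least $\rho$. By (2), some student runs out of spare entries with probability at most
$$n2^re^{-\rho(K-r)/2}=O(1/m)$$
for large $\Lambda$. Thus a trade within the cap exists with probability $1-O(m^{-c/2})$.

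**The average.** Suppose such a trade exists and that $\mathcal E$ and (3) hold. Permit each ticket the accepted hospitals of rank at most $2K$. These sets are top segments, so Lemma 4 with $k_j=\min(k(2^j),K)$ gives average rank $O(1)$. The exceptional event contributes $o(1)$ by (4). ∎

### 3.6 Truthfulness

In this subsection the market is uniform and every hospital has $Q$ seats. A mechanism is *ordinally Bayesian incentive compatible* if the following holds when the other students report their independent uniform rankings. For every $k$, a truthful report maximizes a student's probability of receiving one of her true top $k$ hospitals.

The *reversed lottery* is the pooled lottery with two trials, modified as follows.

1. The first trial uses a uniformly random order, and the second uses its reverse. The tickets from the first $\lceil n/2\rceil$ turns of trial 1 and the first $\lfloor n/2\rfloor$ turns of trial 2 are *early*. Each student has one early ticket and one *late* ticket.
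2. A student is *active* if her early ticket is her first choice. Only the late tickets of active students may move. All other tickets are *frozen* at their trial outcomes.
3. The hospitals are relabeled uniformly at random before total rank is minimized, so that tie-breaking treats them symmetrically.

**Theorem 10.** *The reversed lottery does no harm. In a uniform market with all capacities equal to $Q$, it is ordinally Bayesian incentive compatible, and its expected average rank is bounded by a constant depending only on $Q$.*

*Proof.* Each of the two orders is uniformly distributed, so the proof of Proposition 1 applies.

**Incentives.** By symmetry among hospitals, the probability $\phi_d$ that a given student receives the $d$-th hospital of her report does not depend on the report. Her probability of receiving one of her true top $k$ hospitals is a sum of $k$ of these numbers. It therefore suffices to show that $\phi_1\ge\phi_2\ge\dots\ge\phi_m$.

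With $j$ free seats, her first choice is open with probability at least $j/n$. Averaging over $j$ gives $\phi_1\ge1/2\ge\phi_2$.

Let $d\ge2$, and fix the other reports, the order and the relabeling. Let $P$ be a report with hospitals $a,b$ in positions $d,d+1$, and let $P'$ swap them. We claim that a ticket of hers that is sent to $b$ under $P$ is also sent to $b$ under $P'$. Averaging over $P$ then gives $\phi_{d+1}\le\phi_d$.

The swap changes neither the open sets that she faces nor whether she is active. If the ticket is frozen, then $b$ is her best open hospital in that trial under both reports, and the claim holds.

Otherwise she is active and the ticket, say $e$, is late. Since $e$ accepts $b$ under $P$, the top $d$ hospitals of $P$ are full at her late turn. Her late pick is thus unchanged by the swap. Her early pick is her first choice and is also unchanged. Both trials therefore have the same outcomes under the two reports.

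Let $\nu$ and $\nu'$ be the trades chosen under $P$ and $P'$. Under $P'$, ticket $e$ still accepts $b$ and accepts no new hospital. Hence both trades are feasible under both reports. Passing from $P$ to $P'$ lowers the rank of $e$ in $\nu$ by one, and changes the rank of no other ticket in either trade. If $\nu'(e)\ne b$, it does not lower the rank of $e$ in $\nu'$. Since $\nu$ is optimal under $P$, it would then be strictly better than $\nu'$ under $P'$. This contradiction proves the claim.

**Frozen tickets.** Expose entries in two phases: first all early turns, and then all late turns. At least half of the hospitals are open at an early turn. So the first phase has at most $2n$ exposures in expectation. By (2), it has at most $8n$ except with probability $e^{-n}$.

A student with $j$ free seats at her late turn is the $j$-th to choose in her early trial. At that early turn she becomes inactive with conditional probability at most $j/n$. At her late turn, each newly exposed entry is open with probability at least $j/n$.

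Consequently, the number of second-phase exposures of inactive students with index at most $k$ is stochastically dominated by a sum of $n$ independent terms $\xi\min(k,G)$. Here $\xi$ is Bernoulli and $G$ is an independent geometric variable, both with parameter $j/n$. Each term has mean at most $1$. By Chernoff's inequality, the sum is at most $2n$ except with probability $e^{-n/(3k)}$.

The bound $n$ on the mean also holds without the restriction on the index. The rank of an early ticket is at most its owner's number of first-phase exposures. The rank of a frozen late ticket is at most its owner's total number of exposures. The frozen tickets therefore have expected total rank at most $5n$.

**Movable tickets.** Lemma 5 holds for the reversed orders, because all the turns used in its proof are now private. In Lemma 6, allow as experiments only the second-phase exposures of active students. This property is known before the exposure, and each success gives a different movable ticket that $k$-reaches $T$.

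Except with probability $\exp(-m^{\Omega(1)})$, the bounds above give
$$N\ge S_k-10n-kZ$$
for every $k=k(t)$ and every $T$. Since $10np=10Q$, the additional term only changes the constant $C_1$ in Lemma 7. That lemma thus holds for the movable tickets, with a smaller $\tau$.

Apply Lemma 4, permitting each frozen ticket only its own hospital. Together with (3), it bounds the total rank of the movable tickets by $O(n)$. The exceptional event is again handled by (4). ∎

## 4 Extensions

### 4.1 The linear program used in Israel

The program of [6] values rank $d$ at $(m-d+1)^2$. It maximizes total value, subject to giving each student at least her average value over $r$ simulated trials of RSD.

**Corollary 11.** *In a $(\kappa,Q)$-market without couples, and with $r>\kappa$ trials, this program has expected average rank at most $2C(\kappa,Q)$.*

*Proof.* Every trade among the same trials gives a feasible solution. The value lost at rank $d$ relative to rank $1$ is $(d-1)(2m-d+1)$, which lies between $m(d-1)$ and $2m(d-1)$. So the average of $d-1$ in the program's optimum is at most twice its average in the optimal trade. Apply Theorem 3. ∎

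### 4.2 Couples

A couple submits one ranking and needs two seats in the same hospital. With couples, it is NP-hard to decide whether a matrix can be decomposed [6]. We can avoid decomposing over couples if the baseline keeps them out of the final turns. This baseline differs from the Israeli one, in which a couple may have any turn.

Suppose that $3\le q_h\le Q$, that couples occupy at most half of the seats, and that all rankings are generated as in Section 3.3. The baseline reserves the last $\lceil n/2\rceil$ turns for randomly chosen singles. It runs RSD on everyone else, and then on these singles.

**Corollary 12.** *Replace the second stage of this baseline by the pooled lottery on the remaining seats, with $r>\kappa^2$ trials. The resulting mechanism meets all capacities, keeps every couple together, does no harm relative to this baseline, and has expected average rank $O(1)$.*

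*Proof.* During the first stage at least $n/2$ seats are free. At most $m\le n/3$ of them are in hospitals with only one free seat. So at least $n/(6Q)$ hospitals have room for a couple. The first stage never gets stuck, and its participants have expected rank $O(1)$.

Condition on the first stage. Proposition 1 gives feasibility and Do No Harm for the second. The $m'\ge n/(2Q)$ open hospitals and the reserved singles form a $(\kappa^2,Q)$-market. By Theorem 3, the expected average rank among these hospitals is $O(1)$.

The second stage sees only the rankings restricted to the open hospitals. Given a student's restricted ranking, the waiting times between successive new open hospitals in her entries are geometric. For $d\le m'/2$, her $d$-th open hospital therefore first appears at expected index at most $2d/(pm')=O(d)$. For larger $d$, its original rank is at most $m=O(d)$. Hence the expected average rank in the original lists is $O(1)$. ∎

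## 5 Conclusion

In random markets with bounded capacities and bounded popularity ratios, the logarithmic average rank of RSD can be reduced to a constant without taking anything from anybody. No utility function is needed, and a bounded number of simulated lotteries is enough. Logarithmically many lotteries also protect the worst-placed student.

The results are asymptotic in the number of hospitals, and our constants are large. They give no numerical prediction for the Israeli market, which has 23 hospitals.

### 5.1 Open questions

1. In the uniform single-seat market, what is the best limiting average rank under Do No Harm? Is it strictly larger than the unconstrained optimum?
2. Do two trials suffice for every $\kappa$? Can the constant be made independent of $Q$ when capacities are equal?
3. Can Bayesian incentive compatibility be combined with Do No Harm and a worst rank of $O(\log n)$?
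4. Does Corollary 12 extend to a baseline in which couples may have any turn?
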